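# BANDWIDTH AND DEGREE THRESHOLDS FOR TAYLOR SERIES TRANSFORMATION KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Hössjer and Ruppert (1994) expanded the transformation kernel density estimator (TKDE) whose transformation is the Taylor polynomial of degree $m$ of a pilot estimate of the distribution function. They kept $m$ fixed and required the final bandwidth to be at most of the order of the pilot bandwidth. Working at a fixed point where the density is positive, we remove these restrictions one at a time. For fixed $m\ge2$, under smoothness conditions no stronger than theirs, we give a necessary and sufficient condition on the bandwidths for the expansion, and describe the estimator when it fails. We then let $m\to\infty$ more slowly than any power of $n$, with a regular pilot kernel, a pilot bandwidth $O(n^{-1/9})$ and the original restriction on the bandwidth ratio. Apart from two boundary cases, there are three phases: the expansion holds, or the error has order $1/m$ and is asymptotically discrete, or the estimator is inconsistent. Finally, we construct a cubic transformation with the same leading bias and stochastic terms as the full TKDE, for every bandwidth ratio.

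KEYWORDS: Bias reduction, growing degree, non-normal limits, phase transition, pilot bandwidth, transformation of data.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$. The kernel estimator

$$\hat f_1(x)=(nh_1)^{-1}\sum_{i=1}^nL\Big(\frac{x-X_i}{h_1}\Big),$$

with $L$ a symmetric probability density, has bias of order $h_1^2$. Ruppert and Cline (1994) reduced the bias to fourth order without losing non-negativity. Their TKDE transforms the data by the distribution function of $\hat f_1$, smooths again, and transforms back. For a transformation $g$ that need not be monotone, put

$$\hat f(x;g,h_2)=\frac{g'(x)}{nh_2}\sum_{i=1}^nK\Big(\frac{g(x)-g(X_i)}{h_2}\Big)I\Big(|x-X_i|\le\frac{wh_2}{g'(x)}\Big)\tag{1.1}$$

if $g'(x)>0$, and let the estimate be zero otherwise. Here $K$ is supported in $[-1,1]$ and $w>1$ is fixed. Hössjer and Ruppert (1994), henceforth HR, studied

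$$\hat f_{2m}(x)=\hat f(x;\hat F_{1m},h_2),\qquad \hat F_{1m}(x')=\sum_{j=1}^m\hat f_1^{(j-1)}(x)\frac{(x'-x)^j}{j!},\tag{1.2}$$

with $L=K$ and $w=2$. We write $m=\infty$ for the TKDE, that is, for $\hat F_{1\infty}(x')=\int_x^{x'}\hat f_1$.

Theorem 1 of HR splits $\hat f_{2m}(x)-f(x)$ into a bias, a linear stochastic term and a negligible remainder. It assumes that $m$ is fixed, that $h_2=O(h_1)$, and that $f$ has at least $m-1$ derivatives near $x$. Hössjer and Ruppert (1995) expanded all iterates of the TKDE. Hössjer (1996) did the same for a large class of estimators containing (1.2). Both papers give the leading terms for bandwidths of a common order. Jones and Hössjer (1996) used Taylor approximations to connect other bias reduction methods. Later limit theorems for non-negative bias reduction, such as those of Giné and Sang (2010) and Nakarmi and Sang (2018), concern different estimators. We know of no earlier result that gives necessary conditions for the expansion or lets $m$ grow with $n$.

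Under the conditions of Section 2 we answer three questions.

- *Which bandwidths are admissible?* For each fixed $m$ we find the exact range. For even $m$ there is a further region in which the estimator is consistent but has a chi-square component.
- *Does $\hat f_{2m}$ approach the TKDE as $m$ grows?* Remark 4 of HR suggests this by a formal calculation. For bandwidths of a common order, it does if the pilot kernel is Gaussian. For the standard smooth compactly supported kernel, the estimator instead tends to zero once $m=n^{o(1)}$ passes a threshold asymptotic to $\log(nh_1)/(2\log\log n)$.
- *Is a high degree needed to reproduce the TKDE?* No finite Taylor polynomial has its stochastic kernel, but a differently chosen cubic does.

The proofs start from the fact behind the TKDE, that the pilot density becomes exactly uniform after transformation. This gives an identity in which the transformation is never inverted and the transformed density is never differentiated.

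Section 2 contains the conditions. Section 3 contains the theorems, some remarks and the proofs. Technical lemmas are deferred to the appendix.

## 2. REGULARITY CONDITIONS AND NOTATION

The point $x$ is fixed. Put $\mu_j(K)=\int u^jK(u)\,du$ and

$$M_j=\|L^{(j)}\|_2,\qquad \bar M_j=\sup_t(1+|t|)^6|L^{(j)}(t)|.$$

The first three conditions are assumed throughout.

**(A1)** $f(x)>0$ and $f(x+s)=\sum_{j=0}^lf^{(j)}(x)s^j/j!+o(|s|^l)$ as $s\to0$, where $l=2$ if $m\le2$ and $l=4$ otherwise. Either $f$ is bounded or $L$ has compact support.

**(A2)** $K$ and $L$ are symmetric probability densities. $K$ vanishes outside $[-1,1]$, is Lipschitz on $\mathbb R$, and is continuously differentiable except at finitely many points. $L$ has $m-1$ continuous derivatives (two if $m=\infty$), and $\bar M_j<\infty$ up to that order.

**(A3)** $h_i\to0$ and $nh_i\to\infty$ for $i=1,2$.

For fixed finite $m$ we also use the following.

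**(A4)** If $m\ge6$, one of these holds: $h_2=O(h_1)$; or $nh_1^9=O(1)$; or $L$ has compact support and the expansion in (A1) holds to order $m-1$.

For $m=m_n\to\infty$, with each $m_n$ finite, we use instead:

**(A5)** $L$ is infinitely differentiable, and $\bar M_{j+1}\le C_0j^{C_0}M_j$ for some $C_0$ and all $j\ge1$. The support of $K$ contains $1$. The bandwidths satisfy $h_2=O(h_1)$, $nh_1^9=O(1)$ and $nh_2\ge n^\epsilon$ for some $\epsilon\in(0,1)$. Either $L$ has compact support or the remainder in (A1) is $O(|s|^{4+\epsilon})$.

For $m\ge2$, the conditions of HR imply (A1)–(A4). Condition (A5) allows the optimal order $h_1\asymp h_2\asymp n^{-1/9}$. Its requirement on $L$ holds for the Gaussian and logistic kernels and for all compactly supported Gevrey kernels (Lemma A.6).

Let $h=\max(h_1,h_2)$. As in HR, put $\alpha=h_2/(f(x)h_1)$, $K_\alpha=K(\cdot/\alpha)/\alpha$ and

$$W_n(x;\psi,h_1)=(nh_1)^{-1/2}\sum_{i=1}^n\Big\{\psi\Big(\frac{x-X_i}{h_1}\Big)-E\psi\Big(\frac{x-X_i}{h_1}\Big)\Big\}.$$

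Finally, define

$$\lambda_j=\frac{\alpha^jM_j}{j!\sqrt{nh_1f(x)}},\qquad r_n=\lambda_m^{-1/m}.\tag{2.1}$$

Thus $\lambda_j$ measures the noise, relative to $f(x)$, in the $j$th Taylor term of $\hat f_1$ at the edge of the smoothing window.

## 3. THE MAIN RESULTS

Define $R(x)$ by

$$\hat f_{2m}(x)=f(x)+b(x;h_1,h_2)+(nh_1)^{-1/2}W_n(x;\tilde K,h_1)+R(x),\tag{3.1}$$

where the leading terms are those of HR, adapted to two kernels. With $f$ and its derivatives evaluated at $x$,

$$b(x;h_1,h_2)=\begin{cases}\dfrac{\mu_2(K)}2\dfrac{f''}{f^2}h_2^2,&m\le2,\\[2mm] \tilde b\,h_1^2h_2^2+\dfrac{\mu_4(K)}{24}\Big(I(m\le4)\dfrac{f^{(4)}}{f^4}-I(m=3)\dfrac{10f'f^{(3)}}{f^5}\Big)h_2^4,&m\ge3,\end{cases}\tag{3.2}$$

$$\tilde b=\frac{\mu_2(K)\mu_2(L)}4\Big(\frac{(f'')^2}{f^3}+\frac{3f'f^{(3)}}{f^3}-\frac{3(f')^2f''}{f^4}-\frac{f^{(4)}}{f^2}\Big).$$

For finite $m$,

$$\tilde K=K_\alpha-\sum_{j=1}^{\lfloor(m-1)/2\rfloor}\frac{\alpha^{2j}}{(2j)!}\mu_{2j}(K)L^{(2j)},\tag{3.3}$$

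and for $m=\infty$ we take $\tilde K=\tilde K_\infty:=K_\alpha+L-K_\alpha*L$. The scales of the two leading terms are

$$\beta_n=\begin{cases}h_2^2,&m\le2,\\h_2^2h^2,&m\ge3,\end{cases}\qquad\sigma_n=\Big(\frac{f(x)}{nh_1}\Big)^{1/2}\|\tilde K\|_2 .$$

Put $\varepsilon_n=\beta_n+\sigma_n$. We call the expansion (3.1) *valid* if $R(x)=o_p(\varepsilon_n)$.

**THEOREM 1.** *Assume (A1)–(A3).*

*(i) If $m=1$ or $m=\infty$, the expansion is valid, whatever the ratio $h_2/h_1$.*

*(ii) Let $2\le m<\infty$ be fixed and assume (A4). The expansion is valid if and only if $\lambda_{m-1}\to0$ and, when $m$ is even,*

$$\eta_n:=\lambda_{m-1}\big(\lambda_{m-1}+|f'(x)|h_2\big)=o(\varepsilon_n).\tag{3.4}$$

*(iii) Let $m\to\infty$ and assume (A5). The expansion is valid if $\liminf r_n>w$. It is not valid if $m=n^{o(1)}$ and $r_n$ has a limit point in $[0,1)\cup(1,w)$.*

*In each case where validity is asserted, $\sigma_n\to0$ and*

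$$\sigma_n^{-1}(nh_1)^{-1/2}W_n(x;\tilde K,h_1)\xrightarrow{d}N(0,1).\tag{3.5}$$

The next theorem describes the estimator beyond these ranges.

**THEOREM 2.** *Assume (A1)–(A3).*

*(i) Let $2\le m<\infty$ be fixed and assume (A4). Then $\hat f_{2m}(x)$ is consistent if and only if $\lambda_{m-1}\to0$. If this holds and $m$ is even, then*

$$\frac{R(x)}{f(x)}=\frac{m+1}2\mu_m(K)\frac{f'(x)}{f(x)^2}h_2\zeta+\frac{2m-1}m\mu_{2m-2}(K)\zeta^2+o_p(\varepsilon_n+\eta_n),\tag{3.6}$$

*where*

$$\zeta=\frac{\alpha^{m-1}W_n(x;L^{(m-1)},h_1)}{(m-1)!\,f(x)\sqrt{nh_1}},\qquad \frac{\zeta}{\lambda_{m-1}}\xrightarrow{d}N(0,1).$$

*For either parity of $m$, if $\lambda_{m-1}\to\lambda\in(0,\infty)$, then*

$$\frac{\hat f_{2m}(x)}{f(x)}\xrightarrow{d}\int_{-w}^wK\Big(u+\frac{\lambda\xi u^m}{m}\Big)du,\qquad\xi\sim N(0,1),\tag{3.7}$$

*and if $\lambda_{m-1}\to\infty$, then $\hat f_{2m}(x)\to0$ in probability.*

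*(ii) Assume (A5), $m\to\infty$, $m=n^{o(1)}$ and $r_n\to r\in[0,\infty]$. Then*

$$\hat f_{2m}(x)\xrightarrow{p}f(x)\int_{-r}^rK(u)\,du.\tag{3.8}$$

*If $1<r<w$, there are random variables $D_n\in\{0,1,2\}$ with $ED_n\to1$ such that*

$$m\Big(\frac{\hat f_{2m}(x)}{f(x)}-1\Big)=D_n\int_{-1}^1\frac{rK(y)}{r-y}\,dy+o_p(1).\tag{3.9}$$

These failures can be avoided by fitting the polynomial differently. Put $\hat a=h_2/\hat f_1(x)$ and $\phi(v)=\hat f_1(x+\hat av)-\hat f_1(x)$. Define the cubic $\hat g$ by $\hat g(x)=0$ and

$$\hat g'(x+\hat av)=\hat f_1(x)-\frac{v}{3\mu_2(K)}\int K'(s)s^2\phi(s)\,ds+\frac{v^2}{\mu_2(K)}\int K(s)\phi(s)\,ds.\tag{3.10}$$

If $\hat f_1(x)=0$, take $\hat g=0$.

**THEOREM 3.** *Assume (A1)–(A3) as for $m=\infty$, and let $\varepsilon_n$ be the scale for $m=\infty$. Then, whatever the ratio $h_2/h_1$,*

$$\hat f(x;\hat g,h_2)=\hat f_{2\infty}(x)+o_p(\varepsilon_n).$$

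Some comments precede the proofs.

*Remark 1.* If $m$ is fixed and $h_2=O(h_1)$, then $\lambda_{m-1}=O(\sigma_n)$ and $\sigma_n\asymp(nh_2)^{-1/2}$, so the conditions in Theorem 1(ii) hold. This recovers HR's expansion. Four derivatives of $f$ at the single point $x$ now suffice for every $m$, and $K$ may be the Epanechnikov kernel. For $m=1$ we ask slightly more of $K$ than HR do.

When $h_2=o(h_1)$, the term $h_2^4$ in HR's remainder (3.5b) must be read as $h_1^2h_2^2$. To see this, take $m=3$, $L=K$, $h_1=1/\log n$, $h_2=h_1^3$ and $f(x+s)=f(x)(1+s^6)$ near $s=0$. Then $b=0$, and Lemma A.2 gives

$$R(x)=-\{15\mu_2(K)\mu_4(K)/f(x)+o_p(1)\}h_1^4h_2^2,$$

which is of larger order than $h_2^4+(nh_2)^{-1/2}$.

*Remark 2.* For odd $m\ge3$, the exact condition is $h_2^{2m-2}=o(nh_1^{2m-1})$. For even $m\ge4$ with $\alpha\to\infty$ and $\beta_n=O(\sigma_n)$, Lemma A.3 shows that it is

$$h_2^{2m}=o(nh_1^{2m+1})\quad\text{and}\quad f'(x)h_2^2/h_1\to0.$$

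Thus degrees $2j-1$ and $2j$ have the same stochastic kernel but different ranges of validity.

For an example, let $h_2=n^{-1/5}$ and $h_1=n^{-s}$ with $0<s<1$. The expansion for $m=1$ is always valid, while that for $m=2$ is valid exactly when $s<1/3$. For $1/3<s<7/15$, the variable $\lambda_1^{-2}(\hat f_{22}(x)/f(x)-1)$ converges in law to $\frac32\mu_2(K)\chi_1^2$. For $s\ge7/15$, $\hat f_{22}(x)$ is inconsistent.

*Remark 3.* Assume (A5), $h_1\asymp h_2$ and $m\to\infty$. Lemma A.6 gives the following cases.

- If $L$ is Gaussian, then $r_n\to\infty$. The expansion is valid however fast $m$ grows, and $\|\tilde K-\tilde K_\infty\|_2\to0$ by Lemma A.5(a).
- If $L$ is logistic, then $r_n\sim\pi\alpha^{-1}(nh_1)^{1/(2m)}$, so all three phases occur.
- If $L$ has compact support, $\liminf m/\log n>0$ and $m=n^{o(1)}$, then $\hat f_{2m}(x)\to0$ in probability.
- If $L(t)\propto\exp\{-1/(1-t^2)\}I(|t|<1)$, then $\log r_n=\log(nh_1)/(2m)-\log m+O(1)$. Put $m^*=\log(nh_1)/(2\log\log n)$. The expansion is valid if $\limsup m/m^*<1$. If $\liminf m/m^*>1$ and $m=n^{o(1)}$, the estimator tends to zero in probability.

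*Remark 4.* HR identify $\tilde K_\infty$ as the formal limit of (3.3). For an infinitely differentiable, compactly supported $L$ it is never the $L^2$ limit. Indeed, fix $\alpha$ and put $m'=2\lceil m/2\rceil$. Inequality (A.7), which does not use (A5), gives

$$\|\tilde K-\tilde K_\infty\|_2\ge c\,\mu_{m'}(K)\,\alpha^{m'}(M_{m'-2}-M_0)/m'!.$$

Since $\mu_{m'}(K)\ge\mu_2(K)^{m'/2}$, Lemma A.6(c) shows that $\|\tilde K\|_2^{1/m}\to\infty$.

*Remark 5.* The term (3.9) arises because the polynomial turns back inside the window of (1.1). So the choice of $w$, which does not affect validity for fixed $m$, determines a threshold for growing $m$. We do not decide validity at the boundaries $r=1$ and $r=w$. Nor do we treat $m\to\infty$ and $\alpha\to\infty$ simultaneously.

### Proof of Theorems 1 and 2

Put $f_0=f(x)$, $a=h_2/f_0=\alpha h_1$, $N_1=nh_1f_0$, $N_2=nh_2$ and $c_j=f^{(j)}(x)/(j!f_0)$. Write

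$$\frac{f(x+s)}{f_0}=P(s)+e(s),\quad P(s)=\sum_{j=0}^lc_js^j,\quad e_1(t)=e(-h_1t),\quad p(u)=\frac{f(x+au)}{f_0}.$$

If $L$ has compact support, only values of $f$ within $O(h)$ of $x$ enter. We may therefore always argue as if $f$ were bounded. Then $e(s)/|s|^l$ is bounded and tends to zero with $s$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

Define

$$Z(\psi)=f_0^{-1}(nh_1)^{-1/2}W_n(x;\psi,h_1),\qquad V(\psi)=Z(\psi)+\int\psi e_1,$$

and note that

$$EZ(\psi)^2\le C\|\psi\|_2^2/N_1.\tag{3.11}$$

For any transformation $g$, let

$$G(u)=\frac{g(x+au)-g(x)}{h_2},\qquad\gamma=G'(0),\qquad H=\gamma p-G'.\tag{3.12}$$

Now take $g=\hat F_{1m}$. Let $\ell(v,t)=\sum_{j<m}L^{(j)}(t)v^j/j!$, with $\ell(v,t)=L(t+v)$ if $m=\infty$. Let $P^*(s)=\int L(t)P(s-h_1t)\,dt$, and let $P_m^*$ consist of its terms of degree less than $m$. We have $G'(u)=N_1^{-1}\sum_i\ell(\alpha u,(x-X_i)/h_1)$, so integration by parts gives

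$$G'(u)=P_m^*(au)+V(L)+Y(u),\qquad Y(u)=V\big(\ell(\alpha u,\cdot)-L\big).\tag{3.13}$$

In particular, $\gamma=P^*(0)+V(L)=1+O_p(h_1^2+N_1^{-1/2})$.

Fix $1<\theta_1<w<\theta_2$. Let $\|\cdot\|$ and $\|\cdot\|_*$ be the $L^2$ norms on $[-\theta_1,\theta_1]$ and $[-\theta_2,\theta_2]$. Write $\phi_+$ and $\phi_-$ for the even and odd parts of a function $\phi$. Call $\phi$ *tame* if

$$\|\phi_+\|_*=O_p(\varepsilon_n),\qquad\|\phi_-\|_*=O_p(\varepsilon_n)+o_p(\beta_n/a).$$

Lemma A.4 shows that only the part of $Y$ which is not tame matters for $R(x)$. Its odd part contributes through

$$Q(\phi)=\int K'(u)\Big\{\frac{c_1au^2}2-\int_0^u\phi\Big\}\phi(u)\,du.$$

For odd $j$, integration by parts gives

$$Q(zu^j)=-\frac{j+2}2\mu_{j+1}(K)c_1az+\frac{2j+1}{j+1}\mu_{2j}(K)z^2.\tag{3.14}$$

Relation (3.5) is proved in Lemma A.3 for fixed $m\le\infty$, and in Lemma A.5(c) for growing $m=n^{o(1)}$. Whenever (3.5) holds, *validity implies consistency*. Indeed, if $\sigma_n\ge c$ along a subsequence, a valid expansion would make $\hat f_{2m}(x)$ negative with probability bounded away from zero. Hence $\sigma_n\to0$, and consistency follows from (3.1).

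We treat the different ranges of $m$ in turn.

**$m=\infty$**

By (3.11) and Lemma A.3, $\|Y-EY\|_*=O_p(N_1^{-1/2})=O_p(\sigma_n)$. Put

$$y(u)=EY(u)=\int\{L(t+\alpha u)-L(t)\}e_1(t)\,dt.$$

If $\alpha\ge1$, a change of variables and dominated convergence give $y(u)=o(h^4)=o(\beta_n)$. If $\alpha<1$, Taylor's formula for $L$ gives $y(u)=\alpha u\int L'e_1+o(\alpha^2h_1^4)$. Both estimates are uniform for $|u|\le\theta_2$. In either case $y_+=o(\beta_n)$ and $y_-=o(\beta_n/a)$. Thus $Y$ is tame, and

$$\int(\tilde K_\infty-K_\alpha)e_1=-\int Ky=o(\beta_n).\tag{3.15}$$

Lemma A.4 with $\rho=0$ proves validity.

**$m$ fixed and finite**

If $m=1$, then $Y=0$ and Lemma A.4 applies at once. For $m\ge2$,

$$Y(u)=\sum_{j=1}^{m-1}(\zeta_j+\kappa_j)u^j,\qquad\zeta_j=\frac{\alpha^j}{j!}Z(L^{(j)}),\qquad\kappa_j=\frac{\alpha^j}{j!}\int L^{(j)}e_1=o(\alpha^jh_1^l).$$

By Lemma A.3, $\zeta_j/\lambda_j$ is asymptotically standard normal. Also $\zeta_{m-1}=\zeta$. We claim that

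$$\kappa_1=o(\beta_n/a),\qquad\kappa_j=o(\beta_n+\lambda_j)\quad(j\ge2).\tag{3.16}$$

The first relation is immediate. If $2\le j\le4$, or if $j\ge2$ and $\alpha$ is bounded, then $\alpha^jh_1^4=O(a^2h^2)$. If $nh_1^9=O(1)$, then $\alpha^jh_1^4=O(\lambda_j)$. Under the last alternative in (A4), $L^{(j)}$ annihilates polynomials of degree below $j$, so $\kappa_j=O(a^j)=o(\beta_n)$ for $j\ge5$. This proves (3.16).

Suppose that $\lambda_{m-1}\to0$. By Lemma A.3, $\varepsilon_n\to0$, and $\lambda_j=O(\sigma_n)$ for $1\le j\le2\lfloor(m-1)/2\rfloor$. The corresponding terms of $Y$ are therefore tame. Moreover,

$$\int(\tilde K-K_\alpha)e_1=-\sum_j\mu_{2j}(K)\kappa_{2j}=o(\varepsilon_n).$$

For odd $m$, Lemma A.4 with $\rho=0$ gives validity.

For even $m$, (3.16) shows that $Y-\rho$ is tame for an odd function $\rho(u)=\{\zeta+o(\lambda_{m-1})\}u^{m-1}$. Lemma A.4 with $\delta_n=\lambda_{m-1}$, together with (3.14), gives (3.6). So the estimator is consistent, and (3.4) implies validity.

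If (3.4) fails, take a subsequence on which $\varepsilon_n=O(\eta_n)$. Along a further subsequence, (3.6) shows that $R(x)/\eta_n$ converges in law to $d_1\xi+d_2\xi^2$, with $\xi$ standard normal and $(d_1,d_2)\ne(0,0)$. The expansion is then not valid.

Finally, suppose that $\lambda_{m-1}\to\lambda\in(0,\infty]$ along a subsequence. Then $\alpha\to\infty$, so $\lambda_j=o(\lambda_{m-1})$ for $j<m-1$. By (3.13) and (3.16),

$$G(u)=u+\zeta u^m/m+o_p(\lambda_{m-1})$$

uniformly on compact sets. Lemma A.1 gives $\hat f_{2m}(x)/f_0=\int_{-w}^wK(G(u))\,du+o_p(1)$. For finite $\lambda$ this proves (3.7). The limit is not identically one, since the integral tends to zero as $|\xi|\to\infty$. For $\lambda=\infty$, $|G(u)|\to\infty$ in probability for each $u\ne0$, so the estimator tends to zero. In both cases it is inconsistent, and hence the expansion is not valid. This proves Theorems 1(ii) and 2(i).

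**$m\to\infty$ and $\liminf r_n>w$**

Take $\theta_1=w^{1/10}$ and $w<\theta_2<\liminf r_n$. Put

$$T(v,t)=L(t+v)-\ell(v,t),\qquad\Psi=\tilde K-\tilde K_\infty=\int K(u)T(\alpha u,\cdot)\,du,\tag{3.17}$$

and $\rho(u)=-V(T(\alpha u,\cdot))$. Then $Y-\rho$ is the function $Y$ of the case $m=\infty$. It is still tame, because $N_1^{-1/2}=O(N_2^{-1/2})=O(\sigma_n)$. By Lemma A.5(a), (3.11) and $h_1^4=O(N_1^{-1/2})$,

$$\|\rho\|_*=O_p(m^C\lambda_m\theta_2^m)=o_p(1),\qquad\|\rho\|=O_p(\delta_n),\quad\delta_n:=m^C\lambda_m\theta_1^m.$$

Also $\sigma_n=O(N_2^{-1/2}+\delta_n)\to0$. In view of (3.15) and Lemma A.4, it remains to prove (3.5) and

$$\delta_n(\delta_n+h)=o(\sigma_n),\qquad\int\Psi e_1=o(\sigma_n).\tag{3.18}$$

By passing to subsequences, we need consider only two cases.

Suppose first that $\sqrt{N_1}\lambda_m\le\theta_1^{-2m}$. Then $\delta_n=o(N_1^{-1/2})=o(\sigma_n)$. Lemma A.5(a) shows that $\|\Psi\|_2\to0$, $Z(\Psi)=O_p(\delta_n)$ and $\int\Psi e_1=O(\delta_n)$. This gives (3.18), and (3.5) follows from the case $m=\infty$.

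Suppose next that $\sqrt{N_1}\lambda_m>\theta_1^{-2m}$. Eventually $\lambda_m\le w^{-m}$, so $w^m\le N_1\le n$. Hence $m=O(\log n)$ and $h=O(n^{-1/9})=O(w^{-m/9})$. Lemma A.5(c) gives (3.5) and the second part of (3.18).

For the first part, note that $M_m\le m^{Cm}$ by (A5). The inequality $\alpha^mM_m/m!>\theta_1^{-2m}$ therefore forces $\alpha\ge m^{-C}$, and so $\lambda_{m+1}\ge m^{-C}\lambda_m$ by (A.5). Since the support of $K$ contains $1$, $\mu_{2j}(K)=e^{-o(j)}$. Lemma A.5(b) now gives $\sigma_n\ge e^{-o(m)}\lambda_m$. Therefore

$$\frac{\delta_n(\delta_n+h)}{\sigma_n}\le e^{o(m)}\big\{(\theta_1^2/w)^m+(\theta_1w^{-1/9})^m\big\}\to0.$$

**$m\to\infty$, $m=n^{o(1)}$ and $r_n\to r$**

Let $G_\infty$ be the function $G$ for $m=\infty$, and put

$$\psi_u=\int_0^uT(\alpha v,\cdot)\,dv,\qquad s(u)=\|\psi_u\|_2/\sqrt{N_1}.\tag{3.19}$$

For $m\ge5$, (3.13) gives $G(u)=G_\infty(u)-V(\psi_u)$. Also $E|G_\infty(u)-u|\le C(h+N_1^{-1/2})=o(1/m)$. Lemmas A.3(b) and A.5(c) then give, uniformly for $0<|u|\le\theta_2$,

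$$E|G(u)-u|\le Cs(u)+o(1/m),\qquad \Pr(|G(u)|\le1)\le C/s(u)+o(1/m).\tag{3.20}$$

For the second bound, note that $|G(u)|\le1$ implies either $|G_\infty(u)-u|>1$ or that $Z(\psi_u)$ lies in a non-random interval of length $2\theta_2+4$.

By Lemma A.5(b), $s(u)\to0$ if $|u|<r$ and $s(u)\to\infty$ if $|u|>r$. Thus $K(G(u))\to K(u)I(|u|<r)$ in probability for almost every $u$. Lemma A.1 gives

$$\hat f_{2m}(x)/f_0=\gamma\int_{-w/\gamma}^{w/\gamma}K(G(u))p(u)\,du+o_p(1/m),\tag{3.21}$$

and (3.8) follows by bounded convergence.

Now let $1<r<w$, and choose $\theta_1\in(1,r)$. By (3.20), the part of (3.21) with $|u|\le\theta_1$ equals $1+o_p(1/m)$. Consider the part with $u>\theta_1$.

For large $n$, choose $u_n\in(\theta_1,\theta_2)$ with $s(u_n)=1$. Then $u_n\to r$ by Lemma A.5(b), and $\xi_n=V(\psi_{u_n})$ is asymptotically standard normal. Write $u=u_ne^{z/m}$. By (A.6) and Lemma A.5(d), the Fourier transform of $\psi_u$ at $\omega$ is that of $\psi_{u_n}$ multiplied by

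$$\Big(\frac u{u_n}\Big)^{m+1}\{1+O(1/m)\}\frac{1-iu_ny}{1-iuy},\qquad y=\frac{\alpha\omega}{m+1}.$$

Uniformly in $y$ and $u\in[\theta_1,\theta_2]$, the last ratio is $1+O(|u-u_n|)$ and has modulus bounded away from zero. Hence $s(u)\asymp e^z$ on this interval. For fixed $z$ we also get $\|\psi_u-e^z\psi_{u_n}\|_2=o(\sqrt{N_1})$. By (3.11) and Lemma A.5(c),

$$G(u_ne^{z/m})=r-e^z\xi_n+o_p(1).$$

If $u\ge\theta_1$ and $K(G(u))\ne0$, then $|G(u)-u|\ge\theta_1-1$. The two bounds in (3.20) therefore give $EK(G(u))\le Ce^{-|z|}+o(1/m)$, on a range of $z$ of length $O(m)$. We may thus restrict to $|z|\le z_0$, let $n\to\infty$, and then let $z_0\to\infty$. For each fixed $\theta\in(r,\theta_2]$ this yields

$$m\int_{\theta_1}^\theta K(G(u))\,du=r\int_{-\infty}^\infty K(r-e^z\xi_n)\,dz+o_p(1)=I(\xi_n>0)\int_{-1}^1\frac{rK(y)}{r-y}\,dy+o_p(1).$$

The right side does not depend on $\theta$ and the integrand is non-negative, so $\theta$ may be replaced by $w/\gamma$. The factor $\gamma p$ is uniformly $1+o_p(1)$. The part with $u<-\theta_1$ is treated in the same way. This proves (3.9) with

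$$D_n=I(V(\psi_{u_n})>0)+I(V(\psi_{-u_n})<0).$$

It remains to prove the negative part of Theorem 1(iii). Pass to a subsequence with $r_n\to r$. If $r<1$, the estimator is inconsistent by (3.8), so the expansion is not valid. If $1<r<w$, then $\varepsilon_n=O(h^4+N_2^{-1/2}+m^C\lambda_m)=o(1/m)$. Validity would contradict (3.9), since $\liminf\Pr(D_n\ge1)\ge1/2$. □

### Proof of Theorem 3

Let $G,\gamma,H$ refer to $m=\infty$, and define

$$(\Pi\phi)(u)=-\frac{\gamma u}{3\mu_2(K)}\int K'(v)v^2\phi(v/\gamma)\,dv+\frac{\gamma^2u^2}{\mu_2(K)}\int K(v)\phi(v/\gamma)\,dv.$$

This operator preserves parity and fixes $u$ and $u^2$. It is uniformly bounded in $\|\cdot\|_*$ for $\gamma$ near one. By (3.10), the rescaled derivative of $\hat g$ is $\gamma+\Pi(G'-\gamma)$. So $\hat g$ has the same $\gamma$, and $H$ is replaced by $H+\Delta$, where

$$\Delta=(\mathrm{id}-\Pi)\{\gamma(p-1)-H\}.$$

The proof of Lemma A.4 gives $\|H_+\|_*=O_p(\varepsilon_n)$ and $\|H_-\|_*=O_p(\varepsilon_n+\beta_n/a)$. The even and odd parts of $(\mathrm{id}-\Pi)(p-1)$ are $O_p(a^4)$ and $O_p(a^3)$, so the same bounds hold for $\Delta$.

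Apply Lemma A.2 to both transformations. Its error terms and the quadratic part of $Q$ are $o_p(\varepsilon_n)$. The difference of the two estimates, divided by $f_0$, is therefore

$$\int K\Delta_++\frac{c_1a}2\int K'(u)u^2\Delta_-(u)\,du+o_p(\varepsilon_n).$$

By the definition of $\Pi$,

$$\int K(\gamma u)\Delta_+(u)\,du=\int K'(\gamma u)u^2\Delta_-(u)\,du=0.$$

Since $K(\gamma\,\cdot)\to K$ and $K'(\gamma\,\cdot)\to K'$ in $L^2$ as $\gamma\to1$, the difference is $o_p(\|\Delta_+\|_*+a\|\Delta_-\|_*+\varepsilon_n)=o_p(\varepsilon_n)$. □

## APPENDIX

We keep the notation of Section 3. For a random $U$, the symbol $o_p(U)$ means $U\,o_p(1)$, and similarly for $O_p(U)$. The Fourier transform is $\mathcal F\psi(\omega)=\int e^{-i\omega t}\psi(t)\,dt$.

Let $\pi_n$ put mass $1/N_2$ at each point $(X_i-x)/a$. For $\gamma>0$, (1.1) becomes

$$\hat f(x;g,h_2)/f_0=\gamma\int_{|u|\le w/\gamma}K(G(u))\,\pi_n(du).\tag{A.1}$$

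For $|u|\le\theta_2$, put $B(u)=\pi_n([-\theta_2,u])-\int_{-\theta_2}^up$.

**LEMMA A.1.** *We have $\sup|B|=O_p(N_2^{-1/2})$. If $d_n=o_p(1)$, then $\sup_{|u-v|\le d_n}|B(u)-B(v)|=o_p(N_2^{-1/2})$. For finite $m$, fixed or growing,*

$$\hat f_{2m}(x)/f_0=\gamma\int_{-w/\gamma}^{w/\gamma}K(G)\,p\,du+O_p(mN_2^{-1/2}).$$

*Proof.* Let $\mathcal N$ count the rescaled observations in $[-\theta_2,\theta_2]$. Given $\mathcal N$, they are independent with a distribution function $\Phi_n$ that is Lipschitz uniformly in $n$. If $\hat\Phi_n$ is their empirical distribution function, then

$$N_2B=\mathcal N(\hat\Phi_n-\Phi_n)+(\mathcal N-E\mathcal N)\Phi_n.$$

Here $E\mathcal N\sim2\theta_2N_2$ and $\mathcal N-E\mathcal N=O_p(\sqrt{N_2})$. The first two claims follow from the weak convergence of the uniform empirical process to the Brownian bridge (Billingsley, 1968, Theorem 16.4).

For the last claim, $G$ has at most $m$ monotone pieces. The integrand in (A.1), including the indicator of its domain, therefore has total variation at most $Cm$. Integrate it by parts against $B$. □

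**LEMMA A.2.** *Let $g$ be any random, continuously differentiable transformation with $\gamma=1+o_p(1)$ and $\|H\|_*=o_p(1)$. Then*

$$\begin{aligned}\frac{\hat f(x;g,h_2)}{f_0}-1={}&\int KH+Q(H_-)+Z(K_\alpha)+O_p\big((|\gamma-1|+a+\|H\|)\|H_+\|\big)\\&+o_p\big(N_2^{-1/2}+a^4+(|c_1|a+\|H_-\|)\|H_-\|\big).\end{aligned}$$

*Proof.* Put $J=[-\theta_1,\theta_1]$. Since $G'=\gamma p-H$, we have $\sup_{|u|\le\theta_2}|G(u)-u|=o_p(1)$ and

$$d_n:=\sup_J|G(u)-u|=O_p(|\gamma-1|+a+\|H\|).$$

With probability tending to one, the domain in (A.1) may thus be replaced by $J$, and $\pm G(\pm\theta_1)>1$. Then $\int_JK(G)G'=1$, whether or not $G$ is monotone. This gives the exact identity

$$\frac{\hat f(x;g,h_2)}{f_0}-1=\int_JK(G)H\,du+\gamma\int_JK(G)\,dB.\tag{A.2}$$

We treat the last term through the oscillation of $B$, a device familiar from Stute (1984). Integration by parts and a change of variables give

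$$\int_JK(G)\,dB=-\int_JB\,K'(G)G'\,du,\qquad Z(K_\alpha)=\int K\,dB=-\int_JB(G)K'(G)G'\,du.$$

The difference is at most $C\sup_J|B(u)-B(G(u))|\int_J|G'|$, which is $o_p(N_2^{-1/2})$ by Lemma A.1. So the last term of (A.2) is $Z(K_\alpha)+o_p(N_2^{-1/2})$.

Since $K$ is Lipschitz and even, $\int_JK(G)H_+=\int KH+O(d_n\|H_+\|)$. Next, $H_-$ pairs only with the odd part of $K\circ G$, which is

$$\tfrac12\{K(G_-+G_+)-K(G_--G_+)\}=\tfrac12G_+\int_{-1}^1K'(G_-+sG_+)\,ds.$$

The arguments of $K'$ lie within $d_n$ of $u$. By (A2) and bounded convergence, this function differs from $K'G_+$ by $o_p(\sup_J|G_+|)$ in $L^2(J)$. Finally,

$$G_+(u)=\int_0^u(\gamma p_--H_-)=\frac{\gamma c_1au^2}2-\int_0^uH_-+o_p(a^2).$$

Hence $\int_JK(G)H_-=Q(H_-)+o_p((|c_1|a+a^2+\|H_-\|)\|H_-\|)$. The inequality $a^2\|H_-\|\le a^4+\|H_-\|^2$ completes the proof. □

For $m=\infty$ the function $G$ is monotone. The proof then also shows that the indicator in (1.1) has no effect, with probability tending to one.

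**LEMMA A.3.** *(a) For all $m$ and $\alpha$, $\|\tilde K\|_2\ge c\alpha^{-1/2}$, and so $N_2^{-1/2}=O(\sigma_n)$. For fixed $3\le m\le\infty$,*

$$\|\tilde K\|_2\asymp\alpha^{-1/2}+\alpha^k,$$

*where $k=2\lfloor(m-1)/2\rfloor$ for finite $m$ and $k=0$ for $m=\infty$. In this case $N_1^{-1/2}=O(\sigma_n)$ as well.*

*(b) Define the norm*

$$\chi(\psi)=h_1^{1/2}\Big\{\Big(\int|t|\psi(t)^2\,dt\Big)^{1/2}+\|\psi\|_1\Big\}+N_1^{-1/2}\|\psi\|_\infty.$$

*The distribution function of $\sqrt{N_1}Z(\psi)/\|\psi\|_2$ is uniformly within $C\chi(\psi)/\|\psi\|_2$ of the standard normal one. In particular, (3.5) holds for fixed $m\le\infty$.*

*Proof.* (a) If $|\alpha\omega|\le1/2$, then $\mathcal FK_\alpha(\omega)\ge\cos\frac12$ and $|\mathcal F(\tilde K-K_\alpha)(\omega)|\le\cosh\frac12-1$. Thus $|\mathcal F\tilde K(\omega)|\ge1/2$, and Plancherel's identity gives the first claim.

For fixed $m$ and bounded $\alpha$, the matching upper bound is clear. If $\alpha\to\infty$, then in $L^2$ we have $\alpha^{-k}\tilde K\to-\mu_k(K)L^{(k)}/k!\ne0$ for finite $m\ge3$, and $\tilde K_\infty\to L$.

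(b) Since $|f(x-h_1t)/f_0-1|\le Ch_1|t|$,

$$N_1\operatorname{Var}Z(\psi)=\|\psi\|_2^2+O(\chi(\psi)^2).$$

The summands of $Z(\psi)$ are bounded by $2\|\psi\|_\infty/N_1$, so the Berry–Esseen theorem gives the stated bound. Finally, $\chi(K_\alpha)=\alpha^{-1/2}O(a^{1/2}+N_2^{-1/2})$, while $\chi(L^{(j)})$ and $\chi(K_\alpha*L)$ are $O(h^{1/2}+N_1^{-1/2})$. By (a), $\chi(\tilde K)=o(\|\tilde K\|_2)$. □

**LEMMA A.4.** *Let $m\le\infty$ be fixed, or let $m\to\infty$ with $\alpha$ bounded. Suppose that $\varepsilon_n\to0$ and $\int(\tilde K-K_\alpha)e_1=o(\varepsilon_n)$. Suppose also that $Y-\rho$ is tame, where $\|\rho\|_*=o_p(1)$, $\|\rho\|=O_p(\delta_n)$ and $\delta_n\to0$. For $m=1$ take $\rho=0$ and $\delta_n=0$. Then*

$$\frac{R(x)}{f_0}=Q(-\rho_-)+O_p\big((h+N_1^{-1/2}+\delta_n)\|\rho_+\|\big)+o_p\big(\varepsilon_n+\delta_n(\delta_n+|c_1|a)\big).$$

*Proof.* Write $s=au$. By (3.13), $H=A+A_1-Y$, where

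$$A=P^*(0)P(s)-P_m^*(s),\qquad A_1=V(L)\{P(s)-1\}+\gamma e(s).$$

We have $V(L)=O_p(N_1^{-1/2})+o(h_1^l)$, and $N_1^{-1/2}=O(\sigma_n)$ when $m\ge3$. It follows that $A_1$ is tame and that its even part is $o_p(\varepsilon_n)$.

Put $\nu=\mu_2(L)h_1^2$. For $m\le2$ we have $P^*=P+\nu c_2$, so

$$A_+=c_2s^2+o(\beta_n),\qquad A_-=I(m=1)c_1s+o(\beta_n/a).\tag{A.3}$$

For $m\ge3$ we have $P^*(s)=P(s)+\nu(c_2+3c_3s+6c_4s^2)+\mu_4(L)c_4h_1^4$, so

$$\begin{aligned}A_+&=\nu(c_2^2-6c_4)s^2+I(m\le4)c_4s^4+o(\beta_n),\\A_-&=\nu(c_1c_2-3c_3)s+I(m=3)c_3s^3+o(\beta_n/a).\end{aligned}\tag{A.4}$$

By (3.14), $Q(c_1au)=0$. For $m\le2$, therefore, $\int KA+Q(A_-)=\mu_2(K)c_2a^2+o(\beta_n)$. For $m\ge2$ we have $\|A_-\|^2=o(\beta_n)$. So for $m\ge3$ only the linear part of $Q$ matters, and

$$\begin{aligned}\int KA+Q(A_-)={}&\mu_2(K)\nu a^2\big\{c_2^2-6c_4-\tfrac32c_1(c_1c_2-3c_3)\big\}\\&+\mu_4(K)a^4\big\{I(m\le4)c_4-\tfrac52I(m=3)c_1c_3\big\}+o(\beta_n).\end{aligned}$$

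Substituting for $a$ and the $c_j$ shows that, for every $m$, this is $b(x;h_1,h_2)/f_0+o(\beta_n)$. Also,

$$Z(K_\alpha)-\int KY=Z(K_\alpha)+V(\tilde K-K_\alpha)=Z(\tilde K)+o(\varepsilon_n).$$

Next write $H_-=A_--\rho_-+U$. Then $U$ is odd and tame, so $a\|U\|$ and $\|U\|^2$ are $o_p(\varepsilon_n)$. Moreover $\|A_-\|=O(\beta_n/a)=O(a)$ and $\|A_-\|\delta_n=o(\beta_n+\delta_n^2)$. The functional $Q$ is the sum of a linear form of norm $O(a)$ and a bounded quadratic form. Therefore

$$Q(H_-)=Q(A_-)+Q(-\rho_-)+o_p(\varepsilon_n+\delta_n^2).$$

Finally, $\|H\|_*=o_p(1)$, $\|H_+\|\le\|\rho_+\|+O_p(\varepsilon_n)$ and $\|H_-\|=O_p(\varepsilon_n+\beta_n/a+\delta_n)$. Inserting these estimates in Lemma A.2 proves the claim. □

For the next lemma, let $\tau_j$ have density $j(1-s)^{j-1}$ on $[0,1]$, and let $\varphi_j$ be its characteristic function. Recall $T$, $\Psi$ and $\psi_u$ from (3.17) and (3.19), and that $m'=2\lceil m/2\rceil$.

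**LEMMA A.5.** *Assume (A5) and $m\to\infty$. The following hold uniformly for $0<|u|\le\theta_2$.*

*(a) $|T(\alpha u,t)|\le m^C\sqrt{N_1}\,\lambda_m|u|^m(1+|t|)^{-6}$.*

*(b) $m^{-C}\lambda_m|u|^{m+1}\le s(u)\le m^C\lambda_m|u|^{m+1}$, and $\sigma_n\ge m^{-C}\mu_{m'}(K)\lambda_{m'}$.*

*(c) Let $m=n^{o(1)}$. For $\psi=\psi_u$ and for $\psi=\Psi$,*

$$\chi(\psi)=o(\|\psi\|_2/m),\qquad\int\psi e_1=o(\|\psi\|_2/\sqrt{N_1}).$$

*Moreover $\int\Psi e_1=o(\sigma_n)$, and (3.5) holds.*

*(d) $|(1-iy/j)\varphi_j(y)-1|\le2/j$ for all real $y$ and all $j\ge2$.*

*Proof.* By Plancherel's identity and the Cauchy–Schwarz inequality, $M_{j+1}/M_j$ is non-decreasing. With (A5) this gives

$$c\le M_{j+1}/M_j\le j^C,\qquad\bar M_j\le j^CM_j\qquad(j\ge2).\tag{A.5}$$

Taylor's formula, applied to $L$ and to its primitive, gives

$$T(v,t)=\frac{v^m}{m!}EL^{(m)}(t+v\tau_m),\qquad\psi_u(t)=\frac{\alpha^mu^{m+1}}{(m+1)!}EL^{(m)}(t+\alpha u\tau_{m+1}).\tag{A.6}$$

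Odd moments of $K$ vanish, so $m$ may be replaced by $m'$ in the definition of $\Psi$. Thus

$$\Psi(t)=\frac{\alpha^{m'}}{m'!}\int K(u)u^{m'}EL^{(m')}(t+\alpha u\tau_{m'})\,du.$$

Since $\alpha$ is bounded, these formulas prove (a). They also bound $|\psi_u(t)|$ and $|\Psi(t)|$ by $m^C\sqrt{N_1}(1+|t|)^{-6}$ times $\lambda_m|u|^{m+1}$ and $\mu_{m'}(K)\lambda_{m'}$, respectively.

For lower bounds we must rule out cancellation. Direct integration gives

$$\operatorname{Re}\varphi_3(y)=6(y-\sin y)/y^3\ge c/(1+y^2).$$

For $j>3$, $(1-s)^{j-1}$ is a constant multiple of $\int_s^1(v-s)^2(1-v)^{j-4}\,dv$. So $\tau_j$ is distributed as $\tau_3$ times an independent variable in $[0,1]$. Hence $\operatorname{Re}\varphi_j(y)\ge c/(1+y^2)$ for all $j\ge3$, with the same $c$. As $K(u)u^{m'}\ge0$, it follows that

$$|\mathcal F\Psi(\omega)|\ge c\,\mu_{m'}(K)\frac{\alpha^{m'}}{m'!}\frac{|\omega^{m'}\mathcal FL(\omega)|}{1+\omega^2},\qquad|\mathcal F\psi_u(\omega)|\ge c\,\frac{\alpha^m|u|^{m+1}}{(m+1)!}\frac{|\omega^m\mathcal FL(\omega)|}{1+\omega^2}.\tag{A.7}$$

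Jensen's inequality, for the probability density proportional to $\omega^{2j}|\mathcal FL(\omega)|^2$, gives

$$\frac1{2\pi}\int\frac{\omega^{2j}|\mathcal FL(\omega)|^2}{(1+\omega^2)^2}\,d\omega\ge\frac{M_j^2}{(1+M_{j+1}^2/M_j^2)^2}\ge j^{-C}M_j^2.$$

This proves the lower bound for $s(u)$, and also $\|\Psi\|_2\ge m^{-C}\sqrt{N_1}\mu_{m'}(K)\lambda_{m'}$. By Lemma A.3(a), $\|\tilde K_\infty\|_2\le C\alpha^{-1/2}\le C\|\tilde K\|_2$. Therefore

$$\|\tilde K_\infty\|_2+\|\Psi\|_2\le C\|\tilde K\|_2,\tag{A.8}$$

and (b) follows.

For (c), the upper and lower bounds combine to give $|\psi(t)|\le m^C\|\psi\|_2(1+|t|)^{-6}$. So $\chi(\psi)\le m^C(h_1^{1/2}+N_1^{-1/2})\|\psi\|_2$, and the bracket is bounded by a negative power of $n$.

If $L$ has compact support, the supports of the functions $\psi$ are uniformly bounded, and the Cauchy–Schwarz inequality gives $\int\psi e_1=o(h_1^4)\|\psi\|_2$. Otherwise $|\int\psi e_1|\le m^Ch_1^{4+\epsilon}\|\psi\|_2$, which is again $o(h_1^4)\|\psi\|_2$. Now use $h_1^4=O(N_1^{-1/2})$. The last two assertions of (c) follow from (A.8) and Lemma A.3(b), since $\chi(\tilde K)\le\chi(\tilde K_\infty)+\chi(\Psi)$.

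For (d), integration by parts gives $(1-iy/j)\varphi_j-1=\varphi_j-\varphi_{j-1}$. The density of $\tau_{j-1}$ is at least $(j-1)/j$ times that of $\tau_j$, so their $L^1$ distance is at most $2/j$. □

**LEMMA A.6.** *(a) The standard Gaussian density satisfies the condition on $L$ in (A5), and $(M_j/j!)^{1/j}\to0$.*

*(b) So does the logistic density $1/(4\cosh^2(t/2))$, with $(M_j/j!)^{1/j}\to1/\pi$.*

*(c) If $L$ is infinitely differentiable with compact support, then $(M_j/j!)^{1/j}\to\infty$. If it is also Gevrey, that is, $\|L^{(j)}\|_\infty\le C^{j+1}(j!)^q$ for some $q$, then it satisfies the condition on $L$ in (A5). The kernel proportional to $\exp\{-1/(1-t^2)\}I(|t|<1)$ is Gevrey, and $\log M_j=2j\log j+O(j)$.*

*Proof.* (a) We have $M_j^2=\Gamma(j+\frac12)/(2\pi)$. Cramér's inequality for Hermite functions gives $|L^{(j)}(t)|\le C\sqrt{j!}\,e^{-t^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17).

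(b) On the strip $|\operatorname{Im}z|\le\pi-1/j$ we have $|L(z)|\le Cj^2e^{-|\operatorname{Re}z|}$. Cauchy's inequality gives $|L^{(j)}(t)|\le Cj^2j!\,\pi^{-j}e^{-|t|}$. In the other direction, $\mathcal FL(\omega)=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$, so

$$M_j^2\ge c(2j)!\,(2\pi)^{-2j}\ge c(j!)^2\pi^{-2j}/(2j+1).$$

(c) Let $t_0$ be the right endpoint of the support. Taylor's formula at $t_0$ and the Cauchy–Schwarz inequality give

$$L(t_0-d)\le M_jd^{j-1/2}/(j-1)!.\tag{A.9}$$

The left side is positive for some arbitrarily small $d>0$, which proves the first claim.

For a Gevrey kernel, monotonicity of $M_{j+1}/M_j$ gives $M_{j+1}/M_j\le(M_{2j}/M_j)^{1/j}\le Cj^{2q}$. Hence $\bar M_{j+1}\le CM_{j+2}\le Cj^{4q}M_j$.

For the last kernel, Cauchy's inequality on discs of radius $c(1-|t|)$ gives

$$|L^{(j)}(t)|\le C^{j+1}j!\,(1-|t|)^{-j}e^{-c/(1-|t|)}.$$

Maximizing over $t$ shows that it is Gevrey with $q=2$. The matching lower bound on $M_j$ follows from (A.9) with $d=1/j$. □
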